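\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\small{\bf Proof.}}{\hfill$\Box$\normalsize\bigskip}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\UU}{{\mathbb U}}
\newcommand{\lzero}{\ell_0}
\newcommand{\Level}{\ell_0^{\leq k}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|||#1|||}
\newcommand{\proscal}[2]{\langle#1\,,#2\rangle}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\codim}{\mathop{\mathrm{codim}}}\newcommand{\eps}{\varepsilon}
\newcommand{\step}{\medskip\noindent$\bullet$ }

\title{A Suitable Norm for Stable Minimization\\ of the $l_0$ Pseudonorm}
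\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector of~$\RR^d$ is $k$-sparse when its $l_0$~pseudonorm is at most~$k$.
No method recovers all such vectors from fewer than $2k$ linear measurements.
Near this limit, exhaustive search can be stable but is intractable, Prony's
method is tractable but exponentially unstable, and $l_1$~minimization fails.
In this paper, we show that convex optimization reaches the limit stably.
For every $\eps>0$ and every bound on~$d/k$, we exhibit $(2+\eps)k+O(1/\eps)$
measurements and a norm, given by a semidefinite program of order~$O(k)$,
whose minimization recovers \emph{every} $k$-sparse vector.
Noise and lack of sparsity are amplified by a factor that
\emph{does not depend on the dimension}.
The norm comes from a one-sided linear coupling that lifts sparsity to rank,
and the measurements from meromorphic functions on a Riemann surface glued
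along an expander graph. As corollaries, we obtain real error-correcting codes
that convex programming decodes stably up to the Singleton bound and,
for arbitrary $k$ and~$d$, stable convex recovery from
$90k+\eps k\log(d/k)$ measurements.
\end{abstract}

\section{Introduction}

The \emph{$l_0$~pseudonorm} $\lzero(x)$ is the size of the support
of~$x\in\RR^d$ or, equivalently, the rank of the diagonal
matrix~$\mathrm{Diag}(x)$. Using what they call one-sided linear couplings,
Chancelier and De~Lara~\cite{CDL} showed that $\lzero$ agrees with a convex
function on the Euclidean sphere. Their purpose is to replace exact sparse
optimization by convex programs. The programs obtained in this way are lower
bounds \cite{CDL,CDL26}, and the $k$-support norm on which they rest does not
recover all $k$-sparse vectors~\cite{TGV}. This leaves open how much of
$l_0$~minimization a tractable convex program can really perform.

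We consider this question for the recovery of all $k$-sparse vectors from
$m$~noisy linear measurements, first with $k$ and~$m$ proportional to~$d$.
It is necessary that $m\geq 2k$, and the following is known.
\begin{itemize}
\item With $(2+\eps)k$ random measurements, a search over all supports is
stable, with constants independent of~$d$ (see \cite{CDD,WV}).
It takes exponential time.
\item With $2k$ consecutive Fourier measurements, Prony's method runs in
polynomial time \cite[Chap.~2]{FR}. But these measurements are exponentially
ill-conditioned on sparse vectors~\cite{Barnett}, whatever the decoder.
\item Minimization of the $l_1$~norm is tractable and stable \cite{CT,FR}.
But, for every matrix, it needs $m\geq 3k-1$ as soon as $d\geq m+2$
\cite{MS}, and $m\geq c_0k\log(d/k)$ for an absolute constant~$c_0$
\cite{LN}, \cite[Chap.~10]{FR}. For random matrices, barriers are also known
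for much larger classes of convex penalties \cite{CM,TYR}.
\item Message passing with spatially coupled matrices \cite{KMSSZ,DJM}
is tractable, stable and reaches the information limit of its own setting.
But it recovers a given signal, of known empirical distribution, with high
probability. It does not recover all sparse vectors with one matrix.
\end{itemize}

In this paper, we show that tractability, dimension-free stability and uniform
recovery can be had together at the limit $m/k\to2$, by minimizing a single norm
(Theorem~\ref{th:main} and Corollary~\ref{cor:recovery}). We know of no earlier
tractable decoder, convex or not, with these properties.

We borrow several classical ideas. Turning sparsity into low rank underlies the
methods of Prony and Schmidt~\cite{Schmidt}. Replacing polynomials by functions
on a curve is due to Goppa~\cite{Goppa}, and the role of coordinatewise products
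in decoding was isolated by Pellikaan~\cite{Pellikaan}. Surfaces modelled on
cubic graphs go back to Buser~\cite{Buser}, and we use the length--area
principle~\cite{Ahlfors}. Over finite fields, curves of large genus serve to
make the alphabet small. Our main observation is that, over the reals,
they can make the \emph{condition number} small, provided that the surface is an
expander.

Here is the plan. In Sect.~\ref{sec:lifting}, we attach a norm to any subspace
of~$\RR^d$, and we introduce the subspaces that we use.
In Sect.~\ref{sec:main}, we prove the main theorem and its corollaries, and we
show that~$\eps$ cannot be removed. Appendix~\ref{sec:appendix} contains the
results that we quote and the analysis on the surface.

\section{Lifted norms and expander surfaces}
\label{sec:lifting}

We give background on recovery by norm minimization in~\S\ref{ss:background}.
We then define \emph{lifted norms} in~\S\ref{ss:lifted}, and the subspaces
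coming from \emph{expander surfaces} in~\S\ref{ss:surface}.

\subsection{Background on recovery by norm minimization}
\label{ss:background}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm
of a matrix, $\proscal{X}{Y}=\tr(X^\top Y)$, and $|x|=(|x_j|)_j$.
The orthogonal projection onto a subspace~$E$ is~$\Pi_E$, and logarithms are
natural. We set
\[
\Level=\{x\in\RR^d \mid \lzero(x)\leq k\}\;,\qquad
\sigma_k(x)=\min_{x'\in\Level}\norm{x-x'}_1\;.
\]
Measuring~$x$ by a matrix with kernel~$\KK$ reveals the affine space $x+\KK$,
and takes $\codim\KK$ measurements. The following standard argument reduces
stability to a growth inequality.

\begin{proposition}\label{pr:growth}
Let $\KK\subset\RR^d$ be a subspace, $\tnorm{\cdot}\leq\norm{\cdot}_1$ a norm,
and $\varphi:\KK\to\RR$ a function such that
$\tnorm{x'+z}\geq\tnorm{x'}+\varphi(z)$ for all $x'\in\Level$ and $z\in\KK$.
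Then, for any $x\in\RR^d$, any minimizer~$\hat x$ of~$\tnorm{\cdot}$ over
$x+\KK$ satisfies $\varphi(\hat x-x)\leq2\sigma_k(x)$.
\end{proposition}

\begin{proof}
Let $z=\hat x-x$ and $x'\in\Level$. Then
$\tnorm{x'+z}\leq\tnorm{\hat x}+\tnorm{x-x'}
\leq\tnorm{x}+\tnorm{x-x'}\leq\tnorm{x'}+2\norm{x-x'}_1$.
\end{proof}

\subsection{Lifted norms}
\label{ss:lifted}

Let $\UU\subset\RR^d$ be a subspace of dimension~$n$ that contains
$(1,\ldots,1)$. Let $\UU^2\supset\UU$ be the span of the coordinatewise products
of two elements of~$\UU$. Let $Q$ be a $d\times n$ matrix whose columns form an
orthonormal basis of~$\UU$. Its rows $u_1,\ldots,u_d\in\RR^n$ satisfy
$0<\norm{u_j}\leq1$ and $\sum_ju_ju_j^\top=I$. We denote by~$Q_S$ the submatrix
with rows $(u_j)_{j\in S}$, and we define the \emph{lifting}
\begin{equation}\label{eq:lifting}
\theta(x)=Q^\top\mathrm{Diag}(x)\,Q=\sum_{j=1}^dx_ju_ju_j^\top\;.
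\end{equation}
The rank of~$\theta(x)$ is at most~$\lzero(x)$, and the kernel of~$\theta$
is~$(\UU^2)^\perp$.

\begin{definition}
For $M>0$, the \emph{lifted norm} is defined by a maximum over $n\times n$
matrices:
\begin{equation}\label{eq:norm}
\tnorm{x}_M=\max_{\norm{Z}\leq1}\Big(2M\proscal{\theta(x)}{Z}
+\proscal{\theta(|x|)}{I-ZZ^\top}\Big)\;.
\end{equation}
\end{definition}

In the language of~\cite{CDL}, this is the conjugate of a characteristic
function for the one-sided linear coupling induced by
$x\mapsto(\theta(x),\theta(|x|))$. For fixed~$Z$, the first term is constant
along~$(\UU^2)^\perp$, and the second is a weighted $l_1$~seminorm.

\begin{proposition}\label{pr:lifted}
The function $\tnorm{\cdot}_M$ is a norm, it satisfies
$\tnorm{\cdot}_M\leq(2M+1)\norm{\cdot}_1$, and
\begin{equation}\label{eq:sdp}
\tnorm{x}_M=\min_{P,R,y}\Big\{\tr P+\tr R \;\Big|\;
\begin{pmatrix}P&M\theta(x)\\ M\theta(x)&R\end{pmatrix}\succeq0\;,\
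P\succeq\theta(y)\;,\ -y\leq x\leq y\Big\}\;.
\end{equation}
Let $x$ have support~$S$. Suppose that the vectors $(u_j)_{j\in S}$ are linearly
independent, with span~$E$, and that at most~$r$ of the $|S|$ singular values
of~$Q_S$ are less than or equal to~$1/M$. Then
\begin{equation}\label{eq:increment}
\tnorm{x+z}_M-\tnorm{x}_M\geq\sum_{j=1}^d\dist(u_j,E)^2\,|z_j|-\sqrt r\,\norm{z}
\;,\quad\forall z\in(\UU^2)^\perp\;.
\end{equation}
\end{proposition}

Without the constraint $P\succeq\theta(y)$, the program~\eqref{eq:sdp} is the
usual one for the nuclear norm of~$2M\theta(x)$ \cite{FHB}.
\medskip

\begin{proof}

\step For $\norm{Z}\leq1$, the expression maximized in~\eqref{eq:norm} is
\[
\Phi(x,Z)=2M\proscal{\theta(x)}{Z}+\sum_jp_j|x_j|\;,\quad\text{where }
p_j=u_j^\top(I-ZZ^\top)u_j\in[0,1]\;.
\]
It is convex and positively homogeneous in~$x$, and at most
$(2M+1)\norm{x}_1$. Moreover $\Phi(-x,-Z)=\Phi(x,Z)$, and $\Phi(x,0)>0$ for
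$x\neq0$. This gives the first two claims.

\step We prove~\eqref{eq:sdp}. As $\theta(|x|)\succeq0$, the lifted norm is the
maximum of $2M\proscal{\theta(x)}{Z}+\proscal{\theta(|x|)}{Y}$ under the
constraints $Y\succeq0$ and
$\left(\begin{smallmatrix}I-Y&-Z\\-Z^\top&I\end{smallmatrix}\right)\succeq0$.
The point $(Z,Y)=(0,I/2)$ is strictly feasible, so there is no duality gap and
the dual is attained. The dual is~\eqref{eq:sdp} with $y=|x|$. Allowing
$y\geq|x|$ changes nothing, since then $\theta(y)\succeq\theta(|x|)$.

\step We prove~\eqref{eq:increment}. Let $Z$ maximize $\Phi(x,\cdot)$.
Replacing $Z$ by $\Pi_EZ\Pi_E$ keeps $\proscal{\theta(x)}{Z}$ and does not
increase $\norm{Z^\top u_j}$ for $j\in S$. So we may suppose that
$Z=\Pi_EZ\Pi_E$. Let $F$ be the orthogonal complement of
$\ker(I-Z^\top Z)$ in~$E$. We claim that $\dim F\leq r$.

The gradient of $\Phi(x,\cdot)$ at~$Z$ is $G=2M\theta(x)-2\theta(|x|)Z$.
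By optimality, $Z$ maximizes $\proscal{G}{\cdot}$ over the unit ball.
Take a singular value decomposition $G=\sum_is_ia_ib_i^\top$, with $s_i>0$.
Then $a_i^\top Zb_i=1$, hence $b_i\in\ker(I-Z^\top Z)$, for all~$i$.
Thus $G\xi=0$ for $\xi\in F$, that is,
\[
\sum_{j\in S}\big(Mx_j\proscal{u_j}{\xi}-|x_j|\proscal{u_j}{Z\xi}\big)u_j=0\;.
\]
By linear independence, $|\proscal{u_j}{\xi}|=|\proscal{u_j}{Z\xi}|/M$ for all
$j\in S$; the sizes of the~$x_j$ have disappeared. Therefore
$\norm{Q_S\xi}\leq\norm{\xi}/M$ on~$F$. As $F$ lies in the row space~$E$
of~$Q_S$, the min-max principle gives $\dim F\leq r$.

The matrix $\Pi_E-ZZ^\top$ lies between $0$ and~$I$, and its rank is $\dim F$.
Hence $p_j\geq\dist(u_j,E)^2$ for all~$j$, and
\[
\sum_{j\in S}p_j^2\leq\sum_{j\in S}u_j^\top(\Pi_E-ZZ^\top)u_j
\leq\tr(\Pi_E-ZZ^\top)\leq r\;.
\]
For $z\in(\UU^2)^\perp$, we conclude that
\begin{align*}
\tnorm{x+z}_M-\tnorm{x}_M&\geq\Phi(x+z,Z)-\Phi(x,Z)\\
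&\geq\sum_{j\notin S}p_j|z_j|-\sum_{j\in S}p_j|z_j|
\tag{as $\theta(z)=0$}\\
&\geq\sum_{j=1}^d\dist(u_j,E)^2|z_j|-\sqrt r\,\norm{z}\;.
\tag{by Cauchy--Schwarz}
\end{align*}
\end{proof}

\subsection{Subspaces from expander surfaces}
\label{ss:surface}

In view of~\eqref{eq:increment}, we want $\UU^2$ to be small and all the
matrices~$Q_S$ to have few small singular values. Trigonometric polynomials have
the first property only, and random subspaces the second only. The following
construction has both.

Fix integers $J>w\geq5$. For an even integer $N\geq2$, take a bipartite
$3$-regular Ramanujan multigraph on $\{1,\ldots,N\}$ (see~\S\ref{ss:quoted}).
Its edges form three perfect matchings, which we see as involutions
$\pi_1,\pi_2,\pi_3$. For $i=1,2,3$, let $c_i=-5i$. The mapping
$\gamma_i(\zeta)=c_i+1/(\zeta-c_i)$ is an involution of the annulus
$\mathcal A_i=\{1/2<|\zeta-c_i|<2\}$. A \emph{sheet} is a copy of
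\[
\Omega=\big\{\zeta\in\CC\cup\{\infty\}\;\big|\;|\zeta-c_i|>1/2\;,\ i=1,2,3\big\}\;.
\]

\begin{definition}\label{de:surface}
The \emph{expander surface}~$X_N$ is obtained from
$\{1,\ldots,N\}\times\Omega$ by identifying $(a,\zeta)$ with
$(\pi_i(a),\gamma_i(\zeta))$, for all $a$, $i$ and $\zeta\in\mathcal A_i$.
Its \emph{nodes} are the $JN$ points $(a,\zeta)$ with $\zeta\in\{1,\ldots,J\}$;
they index the coordinates of~$\RR^{JN}$. Let $\mathcal L_w$ be the space of
meromorphic functions on~$X_N$ whose only poles are at the points
$(a,\infty)$, with order at most~$w$. We define $\UU\subset\RR^{JN}$ as the
space of real vectors that are restrictions to the nodes of functions
in~$\mathcal L_w$.
\end{definition}

The surface~$X_N$ consists of $N$~spheres with three holes, glued along the
circles $|\zeta-c_i|=1$. It is a compact connected Riemann surface of Euler
characteristic~$-N$, so its genus~$g$ satisfies $2g-2=N$. The space~$\UU$
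contains the constants. The next proposition is proved in
Appendix~\ref{sec:appendix}. Its point is that $\alpha$ and~$\beta$
\emph{do not depend on~$N$}.

\begin{proposition}\label{pr:surface}
For every $\eta\in(0,1]$, there are $\alpha(\eta),\beta(\eta)\in(0,1]$,
depending only on $w$, $J$ and~$\eta$, such that the following holds for
every~$N$.
\begin{enumerate}
\item[(i)] We have $\dim\UU\leq wN$ and $\dim\UU^2\leq2wN$.
\item[(ii)] For all $z\in\UU^\perp$ and $\tau>0$,
\[
\#\{j\mid|z_j|\geq\tau\}\geq\eta N\quad\Longrightarrow\quad
\#\{j\mid|z_j|>\alpha(\eta)\tau\}\geq(w-2)N\;.
\]
\item[(iii)] If $|S|\leq(w-3)N$, the rows of~$Q_S$ are linearly independent,
and at most $\eta N$ of its $|S|$ singular values are less than or equal
to~$\beta(\eta)$.
\end{enumerate}
\end{proposition}

\section{Stable convex minimization of the $l_0$ pseudonorm}
\label{sec:main}

We now combine Propositions~\ref{pr:lifted} and~\ref{pr:surface}.

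\begin{theorem}\label{th:main}
For all $\eps\in(0,1]$ and $\lambda\geq1$, there exists
$c=c(\eps,\lambda)\in(0,1]$ with the following property. For all integers
$1\leq k\leq d\leq\lambda k$, there are a subspace $\KK\subset\RR^d$ and a norm
$\tnorm{\cdot}\leq\norm{\cdot}_1$ on~$\RR^d$ such that
\begin{subequations}
\begin{align}
\codim\KK&\leq(2+\eps)k+60/\eps\;,\label{eq:codim}\\
\tnorm{x+z}&\geq\tnorm{x}+c\sqrt d\,\norm{z}\;,
\quad\forall x\in\Level\;,\ \forall z\in\KK\;.\label{eq:sharp}
\end{align}
\end{subequations}
Up to a constant factor, the norm is given by a semidefinite
program~\eqref{eq:sdp}, in which $M$ depends only on $(\eps,\lambda)$ and
$P,R$ have order at most $(1+\eps)k+30/\eps$.
\end{theorem}

\begin{proof}
Let $w=4+\lceil9/\eps\rceil$ and $J=\lceil\lambda w\rceil+1$, and let $N$ be the
least even integer with $k\leq(w-4)N$. Then $d\leq JN$. It is enough to work
in~$\RR^{JN}$: all the conclusions survive when we restrict the norm
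to~$\RR^d\times\{0\}$ and intersect~$\KK$ with it. So we suppose that $d=JN$,
and we take~$\UU$ from Definition~\ref{de:surface}.

By Kashin's theorem (\S\ref{ss:quoted}), there are $\kappa=\kappa(J)\in(0,1]$
and a subspace~$\KK_0$ of codimension at most~$N$ on which
$\norm{z}_1\geq\kappa\sqrt N\norm{z}$. We set
\[
\KK=(\UU^2)^\perp\cap\KK_0\subset\UU^\perp\;.
\]

\step We prove~\eqref{eq:codim}. As $N\leq k/(w-4)+2$ and $w\leq5+9/\eps$,
Proposition~\ref{pr:surface}(i) gives
\[
\codim\KK\leq(2w+1)N\leq\Big(2+\frac9{w-4}\Big)k+4w+2\leq(2+\eps)k+60/\eps\;.
\]
The order $\dim\UU\leq wN$ of $P$ and~$R$ is at most half of this bound.

\step We show that there is $c_1=c_1(w,J)\in(0,1]$ such that, for every
subspace $E\subset\RR^n$ of dimension at most~$k$,
\begin{equation}\label{eq:far}
\sum_{j}\dist(u_j,E)^2|z_j|\geq2c_1\sqrt N\,\norm{z}\;,\quad\forall z\in\KK\;.
\end{equation}
Let $z\in\KK\setminus\{0\}$ and $\tau=\kappa\norm{z}/(2J\sqrt N)$. The
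coordinates with $|z_j|<\tau$ contribute at most $\kappa\sqrt N\norm{z}/2$
to~$\norm{z}_1$, so the others contribute at least as much. By
Cauchy--Schwarz, there are at least $\kappa^2N/4$ of the latter.
Let $\alpha_1=\alpha(\kappa^2/4)$. By Proposition~\ref{pr:surface}(ii), there is
a set~$T$ with
\[
|T|=k+N\leq(w-3)N\quad\text{and}\quad|z_j|>\alpha_1\tau\;,\ \forall j\in T\;.
\]
By Proposition~\ref{pr:surface}(iii), at least $k+N/2$ singular values of~$Q_T$
exceed $\beta_1=\beta(1/2)$. As $Q_T\Pi_E$ has rank at most~$k$, the
Eckart--Young theorem gives, in Frobenius norm,
\[
\sum_{j\in T}\dist(u_j,E)^2=\norm{Q_T-Q_T\Pi_E}_{\mathrm F}^2\geq\beta_1^2N/2\;.
\]
Thus \eqref{eq:far} holds with $c_1=\alpha_1\beta_1^2\kappa/(8J)$.

\step We prove~\eqref{eq:sharp}. Only now do we choose $M=1/\beta(c_1^2)$.
Let $x\in\Level$. By Proposition~\ref{pr:surface}(iii),
Inequality~\eqref{eq:increment} applies with $r=c_1^2N$. With~\eqref{eq:far},
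it gives
\[
\tnorm{x+z}_M-\tnorm{x}_M\geq2c_1\sqrt N\norm{z}-c_1\sqrt N\norm{z}
=c_1\sqrt{d/J}\,\norm{z}\;,\quad\forall z\in\KK\;.
\]
We take $\tnorm{\cdot}=\tnorm{\cdot}_M/(2M+1)$ and
$c=c_1/\big((2M+1)\sqrt J\big)$.
\end{proof}

\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{th:main}, let $A$ be a matrix with orthonormal
rows and with kernel~$\KK$; it has $m\leq(2+\eps)k+60/\eps$ rows. For all
$x\in\RR^d$ and $e\in\RR^m$, every solution~$\hat x$ of the convex program
\begin{equation}\label{eq:program}
\min\big\{\tnorm{x'}\;\big|\;Ax'=Ax+e\big\}
\end{equation}
satisfies
\begin{equation}\label{eq:stable}
\norm{\hat x-x}\leq\frac2c\,\frac{\sigma_k(x)}{\sqrt d}
+\Big(1+\frac2c\Big)\norm{e}\;.
\end{equation}
In particular, if a system $Ax=b$ has a $k$-sparse solution, then this solution
is the unique minimizer both of~$\lzero$ and of~$\tnorm{\cdot}$ under the
constraint $Ax=b$.
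\end{corollary}

\begin{proof}
The feasible set is $\tilde x+\KK$, with $\tilde x=x+A^\top e$. We have
$\norm{\tilde x-x}=\norm{e}$, hence
$\sigma_k(\tilde x)\leq\sigma_k(x)+\sqrt d\norm{e}$.
Proposition~\ref{pr:growth} and~\eqref{eq:sharp} give
$c\sqrt d\norm{\hat x-\tilde x}\leq2\sigma_k(\tilde x)$, whence~\eqref{eq:stable}.
For $e=0$, every $k$-sparse solution is therefore equal to~$\hat x$.
\end{proof}

The program~\eqref{eq:program} uses no knowledge of the noise level, nor of the
signs, sizes or positions of the entries of~$x$. The next proposition shows that
the factor~$2$ is optimal, and that $\eps$ cannot be removed when $d\geq3k$ and
the stability constant is to stay bounded.

\begin{proposition}
Let $d\geq2k$ and let $A$ be an $m\times d$ matrix with $\norm{A}\leq1$.
Suppose that some mapping~$\mathcal D$ satisfies
$\norm{\mathcal D(Ax+e)-x}\leq C\norm{e}$ for all $x\in\Level$ and $e\in\RR^m$.
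Then $m\geq2k-1+(d-2k+1)/C^2$.
\end{proposition}

\begin{proof}
Write a $2k$-sparse vector as $z=x-x'$, with $x,x'\in\Level$. Then
$x=\mathcal D(Ax)=\mathcal D(Ax'+Az)$, so that $\norm{z}\leq C\norm{Az}$. Hence
the first $2k-1$ columns of~$A$ span a space~$E$ of dimension $2k-1$, and each
other column is at distance at least~$1/C$ from~$E$. The squares of these
distances add up to $\norm{\Pi_{E^\perp}A}_{\mathrm F}^2\leq m-2k+1$.
\end{proof}

We turn to error correction over the reals, as posed in~\cite{CT}. By the
Singleton bound, a code that corrects a fraction~$\rho$ of errors has rate at
most $1-2\rho+o(1)$.

\begin{corollary}
Let $0<\rho<1/2$ and $0<R<1-2\rho$. There is $C=C(\rho,R)$ such that, for all
large~$d$, there are a subspace $\KK\subset\RR^d$ of dimension at least~$Rd$
and a norm of the form~\eqref{eq:sdp} with the following property.
If $y=z+x+e$, with $z\in\KK$ and $\lzero(x)\leq\rho d$, then every
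point~$\hat z$ of~$\KK$ nearest to~$y$ for this norm satisfies
$\norm{\hat z-z}\leq C\norm{e}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $k=\lceil\rho d\rceil$, $\lambda=1/\rho$ and
$\eps$ such that $(2+\eps)\rho<1-R$. The vector $y-\hat z$ minimizes the norm
over $x+e+\KK$. By Proposition~\ref{pr:growth},
$c\sqrt d\norm{z-\hat z}\leq2\sigma_k(x+e)\leq2\sqrt d\norm{e}$.
\end{proof}

Finally, we drop the bound on~$d/k$. An error bound $C\sigma_k(x)$ in
$l_1$~norm then requires $c'k\log(d/k)$ measurements, for any decoder, with
$c'>0$ depending on~$C$ \cite[Chap.~11]{FR}. We show that convex programs can
make the coefficient of $k\log(d/k)$ arbitrarily small, which
$l_1$~minimization cannot do.

\begin{corollary}
For every $\eps\in(0,1]$, there is $C=C(\eps)$ such that, for all
$1\leq k\leq d$, there are a subspace $\KK'\subset\RR^d$ with
\[
\codim\KK'\leq90k+\eps k\log(d/k)
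\]
and a norm, with a semidefinite representation of polynomial size, whose
minimizers~$\hat x$ over $x+\KK'$ satisfy $\norm{\hat x-x}_1\leq C\sigma_k(x)$,
for all $x\in\RR^d$.
\end{corollary}

\begin{proof}
Let $L=\lceil\exp(48/\eps)\rceil$, $\Delta=8+\lceil16\log(5d/k)/\log L\rceil$
and $d'=2Lk\Delta$.

\step Let each of $d$~left vertices draw, at random, $\Delta$ distinct
neighbours among $d'$~right vertices. Consider a set of $s\leq2k$ left vertices.
Each of its $s\Delta$ draws repeats an earlier one with conditional probability
at most $s\Delta/d'$. As $L\geq2^{16}$ and $\Delta\geq8$, the probability of
more than $s\Delta/8$ repetitions is at most
\[
2^{s\Delta}\Big(\frac s{2kL}\Big)^{s\Delta/8}
\leq\Big(\frac s{2k}\,L^{-\Delta/16}\Big)^s\leq\Big(\frac s{10d}\Big)^s\;.
\]
There are at most $(3d/s)^s$ such sets, and $\sum_{s\geq1}(3/10)^s<1$. So there
is a graph in which every set of $s\leq2k$ left vertices has at least
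$7s\Delta/8$ neighbours. Let $B$ be its $d'\times d$ adjacency matrix, divided
by~$\Delta$. For $x\in\Level$ with support~$S$ and $z\in\RR^d$,
Inequality~\eqref{eq:lossless} of the Appendix gives
\begin{equation}\label{eq:l1growth}
\norm{x+z}_1-\norm{x}_1\geq\norm{z}_1-2\norm{z_S}_1
\geq\tfrac13\norm{z}_1-\tfrac83\norm{Bz}_1\;.
\end{equation}

\step Apply Theorem~\ref{th:main} in~$\RR^{d'}$, with sparsity~$k\Delta$ and
$c=c(1,2L)$. Set $\KK'=B^{-1}(\KK)$ and
$\tnorm{x}'=\frac12\tnorm{Bx}+\frac c6\norm{x}_1\leq\norm{x}_1$. As
$\Delta\leq9+\frac\eps3\log(5d/k)$, we have
$\codim\KK'\leq3k\Delta+60\leq90k+\eps k\log(d/k)$. For $x\in\Level$, the
vector~$Bx$ is $k\Delta$-sparse. So, for $z\in\KK'$, \eqref{eq:sharp}
and~\eqref{eq:l1growth} give
\[
\tnorm{x+z}'-\tnorm{x}'\geq\tfrac c2\norm{Bz}_1+\tfrac c{18}\norm{z}_1
-\tfrac{4c}9\norm{Bz}_1\geq\tfrac c{18}\norm{z}_1\;.
\]
Proposition~\ref{pr:growth} yields the result, with $C=36/c$.
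\end{proof}

\section{Conclusion}

We have shown that, with suitable measurements, one explicit semidefinite norm
does the work of the $l_0$~pseudonorm arbitrarily close to the threshold of
uniqueness, and with dimension-free stability. The lifting~$\theta$ makes the
problem convex, the Riemann--Roch theorem keeps the number of measurements
near~$2k$, and expansion provides the conditioning.

Two limitations should be stated. First, the constant $1/c(\eps,\lambda)$ given
by the proof is enormous, so the result locates a threshold and is not a
practical scheme. Second, the matrices $A$ and~$Q$ are real data, fixed once for
each $(k,d,\eps)$. Tractability refers to the semidefinite program with these
data; we have not analysed the bit complexity of computing them.

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Background on quoted results}
\label{ss:quoted}

\paragraph{Ramanujan graphs \cite{MSS}.}
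For every even~$N$, there is a bipartite multigraph on $N$~vertices, union of
three perfect matchings, whose second largest adjacency eigenvalue is at
most~$2\sqrt2$. It is connected and, for all real numbers $(\mu_a)$ with
mean~$\bar\mu$,
\begin{equation}\label{eq:gap}
(3-2\sqrt2)\sum_a(\mu_a-\bar\mu)^2\leq\frac12\sum_{a,i}(\mu_a-\mu_{\pi_i(a)})^2\;.
\end{equation}

\paragraph{Kashin's theorem \cite{Kashin}, \cite[Chap.~10]{FR}.}
For every~$J$, there is $\kappa>0$ such that, for every~$N$, the space
$\RR^{JN}$ has a subspace of codimension at most~$N$ on which
$\norm{z}_1\geq\kappa\sqrt N\norm{z}$.

\paragraph{Lossless expanders \cite{BGIKS}, \cite[Th.~13.11]{FR}.}
Consider a bipartite graph of left degree~$\Delta$ in which every set of
$s\leq2k$ left vertices has at least $7s\Delta/8$ neighbours. Let $\Delta B$ be
its adjacency matrix, and let $z_S$ denote~$z$ with the coordinates outside~$S$
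set to zero. For all~$z$ and $|S|\leq k$,
\begin{equation}\label{eq:lossless}
\norm{z_S}_1\leq\tfrac12\norm{z-z_S}_1+2\norm{Bz}_1\;.
\end{equation}

\paragraph{Compact Riemann surfaces \cite{Forster}.}
On a compact connected Riemann surface of genus~$g$, a nonconstant meromorphic
function~$h$ takes every value the same number $\deg h$ of times, with
multiplicity. The divisor~$(\omega)$ of a nonzero meromorphic differential has
degree $2g-2$, and its residues add up to zero. A line bundle of degree
$q>2g-2$ has a space of holomorphic sections of dimension $q+1-g$
(Riemann--Roch).

\subsection{Algebraic properties of the subspace~$\UU$}

The following lemma is Goppa's duality~\cite{Goppa}, with a normalization that
is uniform in~$N$.

\begin{lemma}\label{le:dual}
Proposition~\ref{pr:surface}(i) holds. Moreover, there are $\varrho\in(0,1/3]$
and $\nu\in(0,1]$, depending only on $(w,J)$, with the following property.
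For every nonzero $z\in\UU^\perp$, there is a nonzero meromorphic function~$h$
on~$X_N$, of degree at most $(J-w+1)N$, which is holomorphic on the discs of
radius~$\varrho$ around the nodes and satisfies
\begin{equation}\label{eq:compare}
\nu|h(j)|\leq|z_j|\leq|h(j)|\quad\text{at every node }j\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=w\sum_a(a,\infty)$, and let $V$ be the sum of the nodes. These divisors
have degrees $wN$ and~$JN$, and $2g-2=N<wN<JN$.

\step By Riemann--Roch, $\dim\mathcal L_w=wN-N/2$. A nonzero function
of~$\mathcal L_w$ has at most $wN$ zeros, so restriction to the nodes is
injective. Since the~$\gamma_i$ have real coefficients,
$\iota(a,\zeta)=(a,\bar\zeta)$ is an antiholomorphic involution of~$X_N$. It
fixes the nodes and the points $(a,\infty)$. As
$f\mapsto\overline{f\circ\iota}$ preserves~$\mathcal L_w$, the image
of~$\mathcal L_w$ in~$\CC^{JN}$ is stable under conjugation. It is thus the
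complexification of~$\UU$, and $\dim\UU=wN-N/2$. Products of two functions
of~$\mathcal L_w$ belong to~$\mathcal L_{2w}$, so $\dim\UU^2\leq2wN-N/2$.

\step Let $\mathcal W_N$ be the space of meromorphic differentials with
$(\omega)\geq D-V$. By Riemann--Roch, its dimension is $JN-wN+N/2$. The mapping
that sends~$\omega$ to its residues at the nodes is injective, because
$\deg D>2g-2$. For $f\in\mathcal L_w$, the only poles of~$f\omega$ are simple
and at the nodes, so $\sum_jf(j)\,\mathrm{Res}_j\,\omega=0$. By comparing
dimensions, every $z\in\UU^\perp$ is the vector of residues of some
$\omega\in\mathcal W_N$.

\step Consider first $N=2$. For each node~$j$, the differentials
of~$\mathcal W_2$ with no pole at~$j$ are the sections of a line bundle of
degree $2(J-w)+1>2$, so they form a hyperplane of~$\mathcal W_2$. We can thus fix
an element of~$\mathcal W_2$ whose residues at all the nodes have modulus
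in~$[\nu,1]$, for some $\nu>0$. It has no zero within some distance
$\varrho\leq1/3$ of the nodes.

For general~$N$, sending each sheet to its side of the bipartition defines an
unramified covering $X_N\to X_2$. Let $\omega_0\in\mathcal W_N$ be the pull-back
of the fixed differential, and let $h=\omega/\omega_0$. The poles of~$h$ are
bounded by the effective divisor $(\omega_0)-D+V$, which has degree $(J-w+1)N$
and avoids the discs. Finally, $z_j=h(j)\,\mathrm{Res}_j\,\omega_0$.
\end{proof}

\subsection{Metric properties of the subspace~$\UU$}

On an expander surface, a function of degree~$O(N)$ cannot be large on many
sheets and tiny on many others. As a consequence, most of its tiny values are
due to nearby zeros.

\begin{lemma}\label{le:lengtharea}
For every $\eta\in(0,1]$, there is $t=t(w,J,\eta)>0$ with the following property.
Let $h$ be meromorphic on~$X_N$, of degree at most~$JN$, and holomorphic on the
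discs of radius~$\varrho$ around the nodes. If $|h|\geq1$ at $\eta N$ nodes or
more, then $|h|\leq\exp(-t)$ at no more than $\deg h+N$ nodes.
\end{lemma}

\begin{proof}
We may suppose that $h$ is not constant. Below, $C_1,C_2,C_3$ depend only
on~$(w,J)$. For $t>0$, define on~$X_N$ the Lipschitz function
\[
\psi=\max\{-t,\min\{0,\log|h|\}\}\;.
\]

\step \emph{The energy of~$\psi$ is linear in~$t$.} The Dirichlet integral is
conformally invariant. Almost everywhere, $|\nabla\psi|$ equals $|h'/h|$ where
$\exp(-t)<|h|<1$, and vanishes elsewhere. The change of variable $\xi=h(\zeta)$
gives
\[
\int_{X_N}|\nabla\psi|^2=\deg h\int_{\exp(-t)<|\xi|<1}\frac{1}{|\xi|^2}
=2\pi t\deg h\;,
\]
the integrals being with respect to area. Let
$\Omega'=\Omega\cap\{|\zeta|<J+20\}$. This bounded smooth domain contains the
annuli~$\mathcal A_i$ and the discs around the nodes. Let
$\psi_a=\psi(a,\cdot)$, let $\mu_a$ be its mean over~$\Omega'$, and let
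$\mathcal E_a=\int_{\Omega'}|\nabla\psi_a|^2$. A point of~$X_N$ lies in at most
two sheets, so
\begin{equation}\label{eq:energy}
\sum_a\mathcal E_a\leq4\pi tJN\;.
\end{equation}

\step \emph{Local oscillations.} The Poincar\'e inequality in~$\Omega'$ gives
$\int_{\Omega'}|\psi_a-\mu_a|^2\leq C_1\mathcal E_a$. If $b=\pi_i(a)$, then
$\psi_a=\psi_b\circ\gamma_i$ on~$\mathcal A_i$, where the Jacobian of~$\gamma_i$
lies in $[1/16,16]$. Hence
\begin{equation}\label{eq:neighbours}
\mathrm{area}(\mathcal A_i)\,|\mu_a-\mu_b|^2
\leq2C_1\mathcal E_a+32C_1\mathcal E_b\;.
\end{equation}
Let $j$ be a node of the sheet~$a$. By integration in polar coordinates, there
is a circle~$\Gamma_j$, centred at~$j$ and of radius in $(\varrho/2,\varrho)$,
along which the integral of $|\psi_a-\mu_a|^2+|\nabla\psi_a|^2$ is at most
$2(C_1+1)\mathcal E_a/\varrho$. The one-dimensional Sobolev inequality yields
\begin{equation}\label{eq:circle}
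\max_{\Gamma_j}|\psi_a-\mu_a|^2\leq C_2\mathcal E_a\;.
\end{equation}

\step \emph{Global oscillation.} Let $o_a$ be the maximum of $|\psi-\bar\mu|$
over the $J$~circles of the sheet~$a$. By \eqref{eq:gap}, \eqref{eq:energy},
\eqref{eq:neighbours} and~\eqref{eq:circle}, we have $\sum_ao_a^2\leq C_3tN$.
Call the sheet~$a$ \emph{good} if $o_a<t/2$. At most $4C_3N/t$ sheets are not
good. We choose $t=5C_3J/\eta$, so that these sheets carry fewer than
$\eta N\leq N$ nodes.

\step \emph{Counting zeros.} By assumption, some node~$j$ of a good sheet
satisfies $|h(j)|\geq1$. By the maximum principle, $\psi=0$ at a point
of~$\Gamma_j$, so that $\bar\mu>-t/2$. It follows that $\psi>-t$, that is,
$|h|>\exp(-t)$, on all the circles of all the good sheets. If a node~$j$ of a
good sheet satisfies $|h(j)|\leq\exp(-t)$, then $h$ vanishes inside~$\Gamma_j$,
by the minimum modulus principle. The discs being disjoint, there are at most
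$\deg h$ such nodes.
\end{proof}

We can now complete the proof of Proposition~\ref{pr:surface}, whose item~(i)
is in Lemma~\ref{le:dual}.
\medskip

\begin{proof}

\step We prove~(ii). By scaling, we may suppose that $\tau=1$. Let $h$ be given
by Lemma~\ref{le:dual}. By~\eqref{eq:compare}, $|h|\geq1$ at $\eta N$ nodes or
more. By Lemma~\ref{le:lengtharea}, the number of nodes where $|h|>\exp(-t)$ is
at least
\[
JN-(J-w+1)N-N=(w-2)N\;.
\]
At these nodes, $|z_j|>\nu\exp(-t)$. We take $\alpha(\eta)=\nu\exp(-t)$.

\step We prove~(iii). A linear relation between the $(u_j)_{j\in S}$ is a vector
of~$\UU^\perp$ supported in~$S$. By Lemma~\ref{le:dual}, a nonzero vector
of~$\UU^\perp$ has at most $(J-w+1)N$ zero coordinates, hence at least
$(w-1)N>|S|$ nonzero ones. So the rows of~$Q_S$ are independent.

Let $\alpha=\alpha(\eta/2)$ and $\beta(\eta)=\alpha\sqrt{\eta/(8J)}$. Let
$F\subset\RR^S\subset\RR^{JN}$ be spanned by the left singular vectors of~$Q_S$
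whose singular values are at most~$\beta(\eta)$. Suppose that $\dim F>\eta N$.
An extreme point~$v$ of the polytope $F\cap[-1,1]^S$ has at least $\dim F$
coordinates equal to~$\pm1$. The vector $z=v-QQ^\top v$ belongs to~$\UU^\perp$,
and
\[
\norm{z-v}^2=\norm{Q^\top v}^2\leq\beta(\eta)^2JN=\alpha^2\eta N/8\;.
\]
Hence $|z_j-v_j|\leq\alpha/2$ for all but at most $\eta N/2$ indices. On the one
hand, this gives $|z_j|\geq1/2$ for at least $\eta N/2$ indices. So, by~(ii),
$|z_j|>\alpha/2$ for at least $(w-2)N$ indices. On the other hand, $v$ vanishes
outside~$S$, so $|z_j|>\alpha/2$ for at most $|S|+\eta N/2<(w-2)N$ indices.
This contradiction shows that $\dim F\leq\eta N$.
\end{proof}

\end{document}
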